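# On the hardness of weakly learning intersections of three halfspaces by large polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak PAC-learning of a noiseless intersection of three halfspaces in $\mathbb{R}^n$ when the hypothesis is a polyhedron, or any function of a constant number of polyhedra. Assume that for some $\delta>0$, 3SAT has no randomized algorithm running in time $O(2^{N^\delta})$. We show that for all constants $\varepsilon>0$ and $\gamma<\frac12$, no algorithm finds such a hypothesis with accuracy $\frac12+\varepsilon$ within time and number of facets $2^{2^{(\log n)^\gamma}}$. A polynomial time algorithm fails even with implicitly described polyhedra having $2^{n^{1/(\log\log n)^{O(1)}}}$ facets. If the Projection Games Conjecture also holds, the bound on time and facets becomes $2^{n^{\Omega(1)}}$. The targets have $0/1$ weights and the examples have polynomially bounded integer coordinates. For this class, time $2^{O(\sqrt{n\log n})}$ is known to suffice with polyhedra, and time $n^{O(\log n)}$ with polynomial threshold functions.

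*Keywords:* Learning, Hardness, Halfspaces, Polyhedra

## 1. Introduction

A polyhedron is an intersection of finitely many closed halfspaces, which we call its facets. Suppose that data are labeled by a polyhedron with a few facets. Finding a consistent polyhedron of the same size is NP-hard, so it is natural to let the learner use more facets. We ask how much this helps in Valiant's PAC model [25].

With enough facets it helps a great deal. Patel and Vempala [21] learn an intersection of a constant number of halfspaces with inverse polynomial margin, to constant error, in time $2^{O(\sqrt{n\log n})}$, and their hypothesis is a polyhedron. Other hypotheses do better still. Klivans and Servedio [16], building on [15], solve the same problem in time $n^{O(\log n)}$ using polynomial threshold functions. Without a margin, Alman, Patel and Servedio [2] obtain time $2^{\tilde O(\sqrt n)}$, and Lu [18] obtains $2^{O(\sqrt n)}$ for two halfspaces. These last two algorithms output votes of other rules.

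We show that if 3SAT requires randomized time $2^{N^{\Omega(1)}}$, then polyhedra cannot match the quasi-polynomial bound. This holds for three halfspaces, without noise, and when the learner only needs a constant advantage over guessing.

### 1.1. Previous work

Megiddo [19] and Blum and Rivest [6] proved that fitting two halfspaces to labeled points is NP-hard. Alekhnovich, Braverman, Feldman, Klivans and Pitassi [1] extended this to hypotheses that are intersections of any constant number of halfspaces. The closest predecessor of our work is the following theorem on weak learning.

**Theorem 1** (Khot and Saket [14]). *Fix $\ell$ and $\varepsilon>0$. Unless* NP = RP*, an intersection of two halfspaces cannot be learned to accuracy $\frac12+\varepsilon$ in polynomial time by a function of $\ell$ halfspaces.*

Ghoshal and Saket [12] obtained a similar conclusion for two-term DNF targets. Bhattacharyya, Ghoshal and Saket [5] treated noisy halfspaces, with hypotheses built from constantly many polynomial thresholds of constant degree. Reductions from coloring, as in [1,13], allow the number of facets to grow. They cannot take it beyond the dimension, since one facet per vertex always suffices.

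Lower bounds against arbitrary hypotheses are known under cryptographic assumptions [7,17,24]. They are superpolynomial only when the number of halfspaces in the target grows with $n$. For a fixed number of halfspaces, we know of no published result that excludes weak learning by polyhedra of arbitrary polynomial size.

### 1.2. Our results

We use the following assumption.

**Hypothesis H.** There is $\delta\in(0,1)$ such that no bounded-error randomized algorithm decides 3SAT instances of size $N$ in time $O(2^{N^\delta})$.

Let $\mathcal F_n$ be the class of functions
$$x\mapsto\bigwedge_{i=1}^3\left[\langle w_i,x\rangle\ge\tfrac12\right],\qquad w_1,w_2,w_3\in\{0,1\}^n,$$
on the domain $\{x\in\mathbb Z^n:\|x\|_\infty\le n^{54}\}$. An *$(\ell,T)$-hypothesis* is any Boolean function of the indicators of $\ell$ polyhedra, each with at most $T$ facets.

A *weak learner with advantage $\varepsilon$* reaches accuracy $\frac12+\varepsilon$ with probability at least $\frac23$, for every target and distribution. It may describe its hypothesis in any format that can be evaluated in time polynomial in $n$ and the length of the description. We require that its output, on every input, denote an $(\ell,T)$-hypothesis. For explicit lists of inequalities this can simply be checked.

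**Theorem 2.** *Assume Hypothesis H, and fix an integer $\ell$ and $\varepsilon>0$. In each of the following cases, $\mathcal F_n$ has no weak learner with advantage $\varepsilon$ that runs in time $t(n)$ and outputs $(\ell,T(n))$-hypotheses.*

(a) *$t(n)=T(n)=2^{2^{(\log n)^\gamma}}$, for any constant $\gamma<\frac12$.*

(b) *$t(n)$ is a polynomial and $T(n)=2^{n^{1/(\log\log n)^{C_0}}}$, where $C_0$ is an absolute constant.*

(c) *The Projection Games Conjecture holds, and $t(n)=T(n)=2^{n^\alpha}$ for a sufficiently small constant $\alpha>0$, which may depend on $\ell$ and $\varepsilon$.*

Thus each of the $\ell$ halfspaces allowed in Theorem 1 may be replaced by a polyhedron with more than quasi-polynomially many facets. The price is a stronger assumption and a third halfspace in the target. We do not prove the statement for two halfspaces.

The class $\mathcal F_n$ has inverse polynomial margin, so the algorithms of [16,21] apply to it. Under Hypothesis H, part (a) therefore separates weak learning by polyhedra from strong learning by polynomial thresholds. Under the additional conjecture, part (c) shows that the exponent in the Patel–Vempala algorithm must be a power of $n$ for any learner that outputs a polyhedron.

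### 1.3. Informal description of the reduction

As in [14], examples come in pairs, one positive and one negative, and we bound the probability that a hypothesis separates a pair. Our pairs have the form $x^\pm=x_0+2^j\Delta^\pm$. The displacement $\Delta^\pm$ and the common part $x_0$ serve different purposes.

*The displacement.* It consists of three polynomials in the variables of a constraint system $\Psi$. The intended halfspaces evaluate them at a satisfying assignment. In $\Delta^+$ all three are positive constants. In $\Delta^-$ they are
$$z_i^2\,(2z_i^2-z_1^2-z_2^2-z_3^2),\qquad i=1,2,3,$$
where the $z_i$ are random signed sums of the variables. At any assignment at most one of these is positive, although each has positive mean.

A facet acts on polynomials as a linear functional. Call it feasible if it obeys the inequalities of a Sherali–Adams [23] relaxation of $\Psi$. When $\Psi$ is far from satisfiable, a feasible functional is spread over many local assignments, so it sees each polynomial as close to its mean. It tells $\Delta^+$ from $\Delta^-$ with exponentially small probability, which permits a union bound over exponentially many facets. Related spreading arguments underlie the hardness of quadratic programming [4].

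*The common part.* Nothing yet forces facets to be feasible. Listing the $M$ inequalities as positive examples would charge only about $1/M$ for a violation, and a weak learner can ignore that. We need violations to cost nearly all the examples.

We attach a copy of the polynomial space to each label of a block of Label Cover vertices. The point $x_0$ places a large multiple of a random inequality on each of a few random labels. Large noise on random labels also appears in the tests of [5,11], where it costs perfect completeness. Here it affects only one of the three intended halfspaces, and the other two still reject $x^-$.

A facet that separates a pair must avoid the noise, so it is supported on few labels of the block. Soundness of Label Cover then forces the infeasible facets used for different blocks to have their violations on *many different labels* of a common sub-block. Each such label is tested independently. On that sub-block some violation is almost always caught, and the polyhedron rejects both points of the pair.

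We arrange the blocks in $L$ layers, following Dinur, Guruswami, Khot and Regev [9]. Along a typical chain of blocks, infeasible facets can then be useful in only one layer.

**Remark.** The common part can disable one intended halfspace. The displacement needs two more, because a single polynomial that is never positive cannot have positive mean. This is why the target has three halfspaces.

## 2. Preliminaries

**Definition 1.** A *constraint system* $\Psi$ consists of $m$ constraints. Each is given by a set of variables and a nonempty list of satisfying assignments to them. The system is *$s$-sound* if, however we choose at most $4s^3$ values for each variable, at most $m/s^3$ constraints have a satisfying assignment made of chosen values.

**Definition 2.** A *Label Cover* instance $\mathcal L$ is a bipartite multigraph $(U,V,E)$ with label sets $\Sigma_U,\Sigma_V$ and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. The largest fraction of edges that can be satisfied at once is $\mathrm{val}(\mathcal L)$.

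The sizes $|\Psi|$ and $|\mathcal L|$ count all lists and maps written out in full.

We need only this consequence of the Projection Games Conjecture [20]: 3SAT instances of size $N$ reduce in polynomial time to distinguishing $\mathrm{val}(\mathcal L)=1$ from $\mathrm{val}(\mathcal L)\le N^{-c}$, for some constant $c>0$.

The next theorem is derived from known PCPs in Section 6.

**Theorem 3.** *Fix a constant $A$. Given a 3SAT instance of sufficiently large size $N$ and an integer $s\ge N$, one can construct a constraint system $\Psi$ with $m\ge s^3$ constraints and a Label Cover instance $\mathcal L$ such that:*

- YES case: *if the formula is satisfiable, then $\Psi$ is satisfiable and $\mathrm{val}(\mathcal L)=1$.*
- NO case: *otherwise $\Psi$ is $s$-sound and $\mathrm{val}(\mathcal L)\le|\Psi|^{-A}$.*

*The time taken is at most $\exp\big(\log N\cdot\log s\cdot(\log\log s)^{C_1}\big)$ for an absolute constant $C_1$. Under the Projection Games Conjecture it is $s^{O(1)}$.*

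Our main task is the following reduction, which needs no complexity assumption. A polyhedron *separates* a pair if it contains exactly one of its two points.

**Theorem 4.** *For every constant $L$ there is a constant $A$ with the following property. From $(\Psi,\mathcal L,s)$ as in Theorem 3, with $s$ sufficiently large, one can construct in polynomial time a sampler of pairs $(x^+,x^-)$ in the domain of $\mathcal F_n$, where $s\le n\le(|\Psi||\mathcal L|)^{O(L)}$, such that:*

- YES case: *some function in $\mathcal F_n$ accepts every $x^+$ and rejects every $x^-$.*
- NO case: *every polyhedron with at most $2^s$ facets separates the pair with probability at most $4/L$.*

**Proof of Theorem 2.** Take $L>4\ell/\varepsilon$. Generate an example by sampling a pair and returning a random one of its points, labeled by its sign.

In the YES case these examples are consistent with a member of $\mathcal F_n$. In the NO case, suppose that $T(n)\le2^s$. An $(\ell,T)$-hypothesis is correct on exactly one point of any pair that none of its polyhedra separates. Its accuracy is therefore at most $\frac12+2\ell/L<\frac12+\frac\varepsilon2$.

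We can thus decide the formula by running the learner for $t(n)$ steps and estimating its accuracy on fresh examples, repeating a constant number of times. It remains to choose $s$.

(a) Take $s=N$. The construction takes quasi-polynomial time and $\log n\le(\log N)^{2+o(1)}$. Hence $t(n)=T(n)=2^{N^{o(1)}}$.

(b) Take $s=2^{\lceil N^{\delta/2}\rceil}$, so that $\log N=O(\log\log s)$. Then $\log n\le\log s\,(\log\log s)^{C_0}$ with $C_0=C_1+2$. Since $n\ge s$, we get $T(n)\le2^s$. The total time is $2^{N^{\delta/2+o(1)}}$.

(c) Take $s=N$. Now $n\le N^{A'}$ for a constant $A'$, and we put $\alpha=\delta/(2A')$. Then $t(n)=T(n)\le2^{N^{\delta/2}}$.

Each case contradicts Hypothesis H. □

## 3. Reduction

Throughout, $L$ is fixed and $o(1)$ refers to $s\to\infty$.

### 3.1. Step 1: Polynomials

Number the pairs (constraint of $\Psi$, satisfying assignment of that constraint) as $1,\dots,R$. Let $I_c\subseteq[R]$ be the set of pairs belonging to constraint $c$. Let $\mathcal A$ be the space of real polynomials of degree at most $4$ in $y_1,\dots,y_R$. The letter $\mu$ always denotes a monomial, possibly $1$.

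For a variable $v$ of $c$ and a value $a$, let $Y_{c,v,a}$ be the sum of the $y_k$ with $k\in I_c$ that give $v$ the value $a$. Let $\mathcal C\subset\mathcal A$ consist of:

1. all monomials of degree at most $4$;
2. $\pm\big(\sum_{k\in I_c}y_k-1\big)\mu$, for every $c$ and $\deg\mu\le3$;
3. $\pm(Y_{c,v,a}-Y_{c',v,a})\mu$, for constraints $c,c'$ sharing $v$, every value $a$, and $\deg\mu\le3$;
4. $\pm(y_k^2-y_k)\mu$, for every $k$ and $\deg\mu\le2$.

Put $M=|\mathcal C|\le|\Psi|^{O(1)}$. A satisfying assignment of $\Psi$ gives a vector $y^*\in\{0,1\}^R$ with one $1$ in each $I_c$. Every member of $\mathcal C$ is nonnegative at $y^*$.

For uniformly random $g\in\{-1,1\}^{3\times R}$, define
$$z_i=\sum_{k=1}^Rg_{ik}y_k,\qquad q_i=z_i^2\,(2z_i^2-z_1^2-z_2^2-z_3^2),\qquad i=1,2,3.$$

The following lemma is proved in Section 5.

**Lemma 5.** *Let $\Psi$ be $s$-sound, with $s$ sufficiently large and $n\ge R\ge m\ge s^3$. Let $\rho$ be a linear functional on $\mathcal A$ such that $|\rho(\mu)|\le1$ for all monomials and $\rho(C)\ge-n^{-20}$ for all $C\in\mathcal C$. Then:*

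(i) *$|\rho(\mu)|\le\rho(1)+1/n$ for every monomial $\mu$;*

(ii) *$\Pr_g\big[\,|\rho(q_i)-m^2\rho(1)|>m^2/10\,\big]\le e^{-2s}$ for $i=1,2,3$.*

### 3.2. Step 2: Blocks and coordinates

For $1\le l\le L$, a *block of level $l$* is a member of $U^l\times V^{L-l}$. Its *labels* are the members of $\Sigma_U^l\times\Sigma_V^{L-l}$.

A *chain* is a sequence of edges $e_j=(u_j,v_j)$, $j=1,\dots,L$. It determines the blocks
$$B_l=(u_1,\dots,u_l,v_{l+1},\dots,v_L).$$
For $l'<l$ it also determines a projection $\pi$ from the labels of $B_l$ to those of $B_{l'}$, which applies $\pi_{e_j}$ in the positions $l'<j\le l$.

For each $i\in\{1,2,3\}$, take one *root* copy of $\mathcal A$, and one further copy for each block $B$ and label $a$ of $B$. Our space is the direct sum of all these copies, with monomials as coordinates. We write $[\varphi]_i$ and $[\varphi]_{i,B,a}$ for the polynomial $\varphi$ placed in the corresponding copy.

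The *relation vectors* are
$$[\mu]_i-\sum_a[\mu]_{i,B,a}\tag{1}$$
for all $i,\mu,B$, and
$$[\mu]_{i,B_{l'},b}-\sum_{a:\,\pi(a)=b}[\mu]_{i,B_l,a}\tag{2}$$
for all $i,\mu$, all chains, all $l'<l$ and all labels $b$ of $B_{l'}$.

Khot and Saket enforce relations of this kind by folding. We will add noise along them instead, which keeps the coordinates integral.

Let $n$ be the largest of three numbers: the number of coordinates, the number of relation vectors, and $9R^4$. Pad the space with zero coordinates to dimension $n$. Each block has at most $n$ labels, and each member of $\mathcal C$ has coefficient $\ell_1$-norm at most $n$.

### 3.3. Step 3: Sampling a pair

For $1\le l\le L+1$ put
$$p_l=s^{-2(L+2-l)},\qquad\sigma_l=2s/p_l.$$
Also put $Q=sM/p_1$ and $K=n^{27}$. The sequence $\sigma_l$ is decreasing, and $p_l\sigma_{l+1}=2/s$.

We have $\sigma_1Q=2Ms^{4L+6}$ and $|\Psi|\ge s$. So we can fix $A=A(L)$ such that in the NO case
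$$\sigma_1Q\cdot\mathrm{val}(\mathcal L)\le1/s.\tag{3}$$

A pair is sampled as follows.

1. Choose a uniformly random chain and a uniformly random $l\in[L]$. Let $B=B_l$.
2. Independently for each label $a$ of $B$, give $a$ a color $\chi(a)\in\{1,2,3\}$ with probability $p_l$ for each color, and otherwise leave it uncolored. Also choose a uniformly random $C_a\in\mathcal C$.
3. Let $\mathcal D$ consist of all relation vectors and all vectors $[\mu]_{\chi(a),B,a}$ with $a$ colored. Thus $|\mathcal D|\le2n$. Choose independent uniform $\zeta_d\in\{1,\dots,n^2\}$ for $d\in\mathcal D$, and set
$$x_0=K\Big(n^{25}\sum_{a\text{ colored}}[C_a]_{\chi(a),B,a}+\sum_{d\in\mathcal D}\zeta_d\,d\Big).$$
4. Choose $g$ as in Step 1 and a uniformly random $j\in[L]$. Set
$$\Delta^+=\sum_{i=1}^3[m^2]_i,\qquad\Delta^-=\sum_{i=1}^3[q_i]_i,\qquad x^\pm=x_0+2^j\Delta^\pm.$$

We have $\|\Delta^\pm\|_1\le9R^4\le n$. Both points are integral, and $\|x^\pm\|_\infty\le n^{54}$ for large $s$.

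## 4. Analysis

### 4.1. YES case

Let $y^*$ come from a satisfying assignment of $\Psi$. A labeling that satisfies every edge of $\mathcal L$ gives each block $B$ a label $a^*(B)$, and these labels respect all projections.

Define $w_i\in\{0,1\}^n$ to have entry $\mu(y^*)$ at the coordinates $[\mu]_i$ and $[\mu]_{i,B,a^*(B)}$, for all $\mu$ and $B$, and $0$ elsewhere. It is orthogonal to every relation vector.

Members of $\mathcal C$ are nonnegative at $y^*$, so $\langle w_i,x_0\rangle\ge0$. Hence $\langle w_i,x^+\rangle\ge m^2$ for all three $i$, and $x^+$ is accepted.

Moreover, $\langle w_i,x_0\rangle=0$ unless $a^*(B)$ has color $i$, which happens for at most one $i$. Also $q_i(y^*)>0$ for at most one $i$, since this requires $z_i^2$ to exceed half of $z_1^2+z_2^2+z_3^2$. Some $i$ avoids both exceptions and has $\langle w_i,x^-\rangle\le0$. So $x^-$ is rejected.

### 4.2. NO case

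Fix a polyhedron $P$ with at most $2^s$ facets. Write a facet as $h(x)=r_0+\langle r,x\rangle\ge0$, and define linear functionals on $\mathcal A$ by
$$\rho_i(\varphi)=\langle r,[\varphi]_i\rangle,\qquad\rho_{i,B,a}(\varphi)=\langle r,[\varphi]_{i,B,a}\rangle.$$

A facet with $\rho_1=\rho_2=\rho_3=0$ takes the same value on both points of every pair. The definitions below concern only the other facets, which we scale so that
$$\max_{i,\mu}|\rho_i(\mu)|=1.$$
For such a facet, the *weight* of a label $a$ of $B$ is $\max_{i,\mu}|\rho_{i,B,a}(\mu)|$.

A facet is *feasible* if $\rho_i(C)\ge-n^{-20}$ for all $i$ and all $C\in\mathcal C$. It is *suspect* if:

- it is not feasible;
- $|\langle r,d\rangle|\le n^{-25}$ for every relation vector $d$; and
- $|r_0|\le2Kn^2$.

A suspect facet *marks* a block of level $l$ if at most $\sigma_l$ labels of the block have weight above $n^{-25}$. A block is *marked* if some facet marks it. These notions depend on $P$ but not on the sampled pair.

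**Lemma 6.** *The probability that $P$ separates the pair and $B$ is unmarked is at most $2/L+o(1)$.*

**Proof.** We exclude four events.

*Event 1: for some $x\in\{x^+,x^-\}$ and $d\in\mathcal D$, we have $x\in P$ but one of $x\pm Kd$ is outside $P$.*

Fix the sign, the vector $d$, and all choices except $\zeta_d$. By convexity, the integers $\zeta_d$ for which $x\in P$ form an interval, and the event requires $\zeta_d$ to be an endpoint. The total probability is at most $2\cdot2n\cdot2/n^2=o(1)$.

*Event 2: for some $\Delta\in\{\Delta^+,\Delta^-\}$, we have $x_0+2^j\Delta\in P$ but $x_0+2^{j-1}\Delta\notin P$.*

By convexity, each sign allows at most one such $j$. The probability is at most $2/L$.

*Event 3: some facet has more than $\sigma_l$ labels of weight above $n^{-25}$ in $B$, yet $|\langle r,d\rangle|\le n^{-25}$ for all $d\in\mathcal D$.*

Each such label has a color that would put into $\mathcal D$ a vector violating this bound. The probability is therefore at most $2^s(1-p_l)^{\sigma_l}\le2^se^{-2s}=o(1)$.

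*Event 4: for some feasible facet, the numbers $\langle r,\Delta^+\rangle$ and $\langle r,\Delta^-\rangle$ fail to be both positive and within a factor $2$ of each other.*

Lemma 5(i) and our scaling give $\sum_i\rho_i(1)\ge1-3/n$. So $\langle r,\Delta^+\rangle\ge(1-3/n)m^2$. By Lemma 5(ii), the two numbers differ by at most $0.3m^2$, except with probability $3e^{-2s}$. A union bound over the facets gives $o(1)$.

Now suppose that none of these events occurs and that $P$ separates the pair. Write the pair as $x=x_0+2^j\Delta\in P$ and $x'=x_0+2^j\Delta'\notin P$. Take a facet with $h(x)\ge0>h(x')$. We show that it marks $B$.

If it were feasible, the absence of Events 4 and 2 would give
$$h(x')\ge h(x_0+2^{j-1}\Delta)\ge0.$$
So it is not feasible.

Next,
$$0\le h(x)\le h(x)-h(x')\le2^{L+1}n\le n^2.$$
Since Event 1 does not occur, $K|\langle r,d\rangle|\le h(x)$ for every $d\in\mathcal D$. Hence
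$$|\langle r,d\rangle|\le n^{-25}\qquad(d\in\mathcal D).\tag{4}$$
This covers the relation vectors. Since Event 3 does not occur, it also shows that at most $\sigma_l$ labels of $B$ have weight above $n^{-25}$.

Finally, (4) gives $|\rho_{\chi(a),B,a}(C_a)|\le n^{-24}$ for every colored $a$. So $|\langle r,x_0\rangle|\le K(n^2+1)$, and
$$|r_0|\le h(x)+|\langle r,x_0\rangle|+2^Ln\le2Kn^2.\qquad\square$$

We next locate the violation of a suspect facet inside an arbitrary block $B$. Define its *violation in $B$* as
$$\omega=\max_{i,\,a,\,C\in\mathcal C}\big(-\rho_{i,B,a}(C)\big).$$
For each suspect facet and each block, fix a maximizing triple. Call the label in that triple the facet's *worst label* in the block.

**Lemma 7.** *For every suspect facet and every block, $\omega\ge n^{-21}/2$. Every label has weight at most $5n^{21}\omega$, and the worst label has weight above $2n^{-24}$.*

**Proof.** Take $i$ and $C$ with $\rho_i(C)<-n^{-20}$. The relations (1) give
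$$\sum_a\rho_{i,B,a}(C)\le\rho_i(C)+n^{-24}\le-n^{-20}/2.$$
There are at most $n$ labels, which proves the first claim.

All monomials belong to $\mathcal C$, so $\rho_{i,B,a}(\mu)\ge-\omega$ for all $i,a,\mu$. By (1), $\sum_a\rho_{i,B,a}(\mu)\le2$. Each term is thus at most $2+n\omega\le5n^{21}\omega$.

The worst label has weight at least $\omega/n\ge n^{-22}/2>2n^{-24}$. □

Call a facet *thin* on a block of level $l$ if at most $\sigma_{l+1}$ labels of the block have weight above $2n^{-24}$. Let $\Lambda(B)$ be the set of worst labels in $B$ of the suspect facets that are thin on $B$. Call $B$ *crowded* if $|\Lambda(B)|\ge Q$.

**Lemma 8.** *Conditioned on any crowded block $B$, both $x^+$ and $x^-$ lie outside $P$ with probability at least $1-16/s$.*

**Proof.** Let $l$ be the level of $B$. Choose $Q$ suspect facets that are thin on $B$ and have distinct worst labels. For the $k$-th facet, let $(i_k,b_k,C^{(k)})$ be its maximizing triple, and let $H_k$ be its set of labels of weight above $2n^{-24}$.

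Say that $k$ is *hit* if $\chi(b_k)=i_k$ and $C_{b_k}=C^{(k)}$. The number of hits is binomial with mean $\lambda=Qp_l/M\ge s$. By Chebyshev's inequality, it exceeds $\lambda/2$ except with probability $4/s$.

Say that a hit $k$ is *spoiled* if some label in $H_k\setminus\{b_k\}$ is colored. Labels are colored independently, so the expected number of spoiled hits is at most
$$\lambda\cdot3p_l\sigma_{l+1}=6\lambda/s.$$
By Markov's inequality, there are fewer than $\lambda/2$ of them except with probability $12/s$.

With probability at least $1-16/s$, then, some hit is unspoiled. Let $h$ be its facet and $\omega$ its violation in $B$. We bound the contributions to $h(x^\pm)/K$.

- The polynomial placed on the worst label contributes $-n^{25}\omega$.
- The vectors of $\mathcal D$ belonging to that label contribute at most $n\cdot n^2\cdot5n^{21}\omega$, by Lemma 7.
- Every other colored label has weight at most $2n^{-24}$. The polynomials on these labels contribute at most $n^{25}\cdot n\cdot n\cdot2n^{-24}=2n^3$.
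- The remaining vectors of $\mathcal D$, together with the displacement, contribute at most $1$.
- The constant term $r_0$ contributes at most $2n^2$.

Therefore
$$h(x^\pm)/K\le-(1-5/n)\,n^{25}\omega+2n^3+2n^2+1.$$
This is negative, because $n^{25}\omega\ge n^4/2$. □

It remains to show that most marked blocks are crowded. This is the only use of the soundness of $\mathcal L$.

**Lemma 9.** *The probability that $B$ is marked and not crowded is at most $1/L+o(1)$.*

**Proof.** Fix levels $l'<l$. Let $\beta$ be the probability, over a random chain, that $B_l$ is marked and $B_{l'}$ is not crowded. We claim that $\beta\le1/s$.

For each marked block $B$ of level $l$, fix a facet that marks it. Let $H(B)$ be the set of labels of $B$ having weight above $n^{-25}$ for this facet.

Consider a chain in which $B_l$ is marked. By the relations (2), each label of $B_{l'}$ outside $\pi(H(B_l))$ has weight at most $(n+1)n^{-25}\le2n^{-24}$. Since $|H(B_l)|\le\sigma_l\le\sigma_{l'+1}$, the facet is thin on $B_{l'}$. By Lemma 7, its worst label in $B_{l'}$ lies in $\pi(H(B_l))$. Hence
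$$\pi(H(B_l))\cap\Lambda(B_{l'})\ne\emptyset.\tag{5}$$

Give each marked block $B$ of level $l$ a random label from $H(B)$. Independently, give each block $B'$ of level $l'$ a random label from $\Lambda(B')$, when that set is nonempty. Label all other blocks arbitrarily. By (5), the label of $B_l$ projects to the label of $B_{l'}$ with probability at least $\beta/(\sigma_1Q)$.

We can fix these labels, and all edges of the chain except $e_l$, so that the probability remains at least this large. Now $B_l$ is determined by $u_l$, and $B_{l'}$ is determined by $v_l$. The $l$-th components of their labels thus define a labeling of $\mathcal L$. It satisfies $e_l$ whenever the two block labels agree under $\pi$. So $\beta/(\sigma_1Q)\le\mathrm{val}(\mathcal L)$, and (3) proves the claim.

By a union bound, with probability at least $1-L^2/s$ a chain has the property that every block below a marked block is crowded. Such a chain has at most one block that is marked and not crowded. The sampler picks that level with probability $1/L$. □

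A separated pair has a block that is unmarked, or crowded, or marked and not crowded. By Lemmas 6, 8 and 9, the probability of separation is at most $3/L+o(1)\le4/L$. This proves Theorem 4. □

## 5. Concentration for feasible functionals

This section proves Lemma 5. Put $\theta=n^{-20}$ and $\eta=s^{-3}$, so that $\eta m\ge1$ and $\eta\ge1/n$.

Every monomial has $\rho(\mu)\ge-\theta$. For $\deg\mu\le3$, items 1 and 2 in the definition of $\mathcal C$ give
$$\rho(y_k\mu)\le\rho(\mu)+R\theta.\tag{6}$$
Thus $-\theta\le\rho(\mu)\le\rho(1)+4R\theta$ for every monomial, and part (i) follows.

For part (ii), we first show that $\rho$ is spread out, even after multiplication by a monomial.

**Lemma 10.** *If $\deg\mu\le3$, then $\sum_k\rho(y_k\mu)^2\le6\eta m\,\rho(\mu)^2+4R\theta$.*

**Proof.** Write $u=\rho(\mu)$ and $u_k=\rho(y_k\mu)$. If $u\le\sqrt\theta$, then (6) gives $|u_k|\le2\sqrt\theta$, which suffices.

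Suppose that $u>\sqrt\theta$. Then $(R+1)\theta\le\eta u/2$. For every constraint $c$,
$$\sum_{k\in I_c}|u_k|\le u+(2R+1)\theta\le2u.\tag{7}$$

For each variable $v$, fix a constraint $c(v)$ containing it. Choose the values $a$ for which $\rho(Y_{c(v),v,a}\,\mu)\ge\eta u/2$. By (7), there are at most $4/\eta=4s^3$ of them.

Suppose that $k\in I_c$ has $u_k\ge\eta u$ and gives $v$ the value $a$. Items 1 and 3 yield
$$\rho(Y_{c(v),v,a}\,\mu)\ge u_k-(R+1)\theta\ge\eta u/2.$$
So the assignment $k$ uses only chosen values. As $\Psi$ is $s$-sound, at most $\eta m$ constraints contain such a $k$.

By (7), each of these constraints contributes at most $4u^2$ to $\sum_ku_k^2$. In any other constraint all $|u_k|$ are at most $\eta u$, so it contributes at most $2\eta u^2$. The total is at most $6\eta mu^2$. □

Let $S_j=\sum_{k_1,\dots,k_j}\rho(y_{k_1}\cdots y_{k_j})^2$. We have $S_0\le1$, and Lemma 10 gives $S_j\le6\eta mS_{j-1}+4R^j\theta$. Hence
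$$S_j\le2(6\eta m)^j\qquad(j\le4).\tag{8}$$

We now expand $\rho(q_1)$ as a multilinear polynomial in the signs $g$; the other two cases are symmetric. Items 2 and 4 let us replace $y_k^2$ by $y_k$, and $\sum_ky_k$ by $m$, inside $\rho$. Up to an error $O(R^2\theta)$ in each coefficient, we obtain the following. Indices within a term are distinct.

- In $\rho(z_1^4)$, the constant term is $(3m^2-2m)\rho(1)$. The coefficient of $g_{1j}g_{1k}$ is $(12m-16)\rho(y_jy_k)$. The coefficient of a product of four signs is $24$ times the value of $\rho$ on the corresponding monomial.
- In $\rho(z_1^2z_2^2)$, the constant term is $m^2\rho(1)$. The coefficients of $g_{1j}g_{1k}$ and of $g_{2j}g_{2k}$ are $2m\rho(y_jy_k)$.

The remaining terms of $\rho(z_1^2z_2^2)$ are $4\rho(y_jy_ky_{j'}y_{k'})\,g_{1j}g_{1k}g_{2j'}g_{2k'}$, over all $j<k$ and $j'<k'$. The expansion of $\rho(z_1^2z_3^2)$ has the same form.

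Since $q_1=z_1^4-z_1^2z_2^2-z_1^2z_3^2$, Parseval's identity and (8) give
$$\mathbb E\,\rho(q_1)=(m^2-2m)\rho(1)+o(1),$$
$$\mathrm{Var}\,\rho(q_1)=O(m^2S_2+S_4)+o(1)=O(\eta^2m^4).$$

We use a standard consequence of hypercontractivity [26, Theorem 9.23]. If $F$ is a polynomial of degree at most $4$ in uniform signs and $\tau\ge(2e)^2$, then
$$\Pr\big[\,|F|>\tau\|F\|_2\,\big]\le\exp(-2\sqrt\tau/e).$$

The event in part (ii) requires $\rho(q_1)$ to deviate from its mean by more than $m^2/20$. This is $\Omega(s^3)$ standard deviations. Its probability is at most $\exp(-\Omega(s^{3/2}))\le e^{-2s}$, which proves Lemma 5. □

## 6. Inapproximability of the source problems

We derive Theorem 3 from two known results.

**Theorem 11** (Dinur, Harsha and Kindler [10, Theorem 1.4]). *Every language in* NP *has a PCP with perfect completeness that, on inputs of length $N'$, uses $O(\log N')$ random bits, makes $(\log\log N')^{O(1)}$ queries over an alphabet of size at most $N'$, and has soundness error $(N')^{-\Omega(1)}$.*

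**Theorem 12** (the PCP theorem [3,8] with parallel repetition [22]). *For $0<\xi\le\frac12$, a 3SAT instance of size $N$ reduces in time $N^{O(\log(1/\xi))}$ to distinguishing $\mathrm{val}(\mathcal L)=1$ from $\mathrm{val}(\mathcal L)\le\xi$.*

Consider a constraint system of arity at most $k$ in which no assignment satisfies more than a fraction
$$s^{-3}(4s^3)^{-k}\tag{9}$$
of the constraints. Such a system is $s$-sound, as one sees by assigning each variable a random one of its chosen values.

Pad the formula to length $N'=s^{\lceil(\log\log s)^{C}\rceil}$ and apply Theorem 11, with one constraint for each random string. Since $\log\log N'\le2\log\log s$, the arity is $k\le(\log\log s)^{C'}$ for an absolute constant $C'$. Taking $C=C'+1$ brings the soundness error below (9) for large $s$.

If some constraint has no satisfying assignment, then the formula is unsatisfiable. In that event, replace the system by $m=4s^6$ constraints that require distinct values of a single variable; this system is $s$-sound. Otherwise, replicate the constraints so that $m\ge s^3$. Listing all satisfying assignments gives
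$$|\Psi|\le(N')^{O(k)}=s^{(\log\log s)^{O(1)}}.$$

Now apply Theorem 12 to the original formula with $\xi=|\Psi|^{-A}$. This gives $\mathcal L$ within the stated time.

Under the Projection Games Conjecture, padding the formula to length $s^{O(1)}$ gives a Label Cover instance with soundness below (9) for $k=2$. We use it as $\Psi$, with one constraint per edge, replicated as needed. Padding to length $|\Psi|^{O(1)}$ then gives $\mathcal L$. This proves Theorem 3. □

## 7. Conclusion

Under Hypothesis H, weakly learning three halfspaces by a function of constantly many polyhedra takes more than quasi-polynomial time, on a class that polynomial thresholds learn in quasi-polynomial time. The main device makes a weak learner respect linear inequalities while preserving perfect completeness.

Two gaps remain. The argument needs three halfspaces, and we do not know whether Theorem 2 holds for two. Also, the bound $2^{n^{\Omega(1)}}$ relies on the Projection Games Conjecture. The main loss in part (a) comes from the parallel repetition used to obtain (3), so a smaller Label Cover instance would improve that bound directly.
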